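\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Finite-Blocklength Rate Penalty of Universal Rate-Distortion-Classification Representations for the Fair Bernoulli Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much extra rate one encoder needs, at blocklength $n$, to serve a whole family of distortion-classification objectives. The source is Bernoulli, distortion is Hamming, reconstructions are binary, common randomness is available, and the label is the source seen through a binary symmetric channel. We first observe that the penalty is exactly zero in the one-shot and asymptotic settings. We then show that this fails in between. For the fair source and any fixed label noise in $(0,\frac12)$, the largest penalty over all families is $\frac16\ln(n/\ln n)+O(1)$ nats per block. For the family of all objectives attainable with $k$ nats per block, the penalty is $\frac12\ln(1+k)+O(1)$ up to $k=(n/\ln n)^{1/3}$, and it falls to $O(1)$ once $k$ exceeds a constant multiple of $n^{1/3}(\ln n)^{2/3}$. The leading coefficient $\frac16$ becomes $\frac14$ if the classifier sees the common randomness, and $\frac12$ if the label is noiseless.
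\end{abstract}

\section{Introduction}
Classical lossy compression is judged by expected distortion alone, and the rate-distortion function gives the least rate that meets a target~\cite{CT}. Later formulations add a second criterion. Blau and Michaeli~\cite{BM} constrain the distribution of the reconstruction. Wang \emph{et al.}~\cite{Wang} bound the conditional entropy of a label given the reconstruction, and they compute the resulting rate-distortion-classification (RDC) function for Bernoulli and Gaussian sources.

With two criteria, a rate budget no longer singles out one operating point, so one would like an encoder that serves them all. Zhang \emph{et al.}~\cite{Zhang} introduced such \emph{universal representations} and their \emph{rate penalty} for perception constraints, and Qian \emph{et al.}~\cite{Qian} treated binary sources. Nguyen \emph{et al.}~\cite{Nam} carried the idea over to classification and found zero penalty in the Gaussian model. Our starting point is the Bernoulli theory of Nguyen, Nguyen, and Bose~\cite{Source}. They define one-shot and asymptotic universal rates and give lower and upper bounds on the asymptotic one.

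Finite-blocklength effects are well understood for a single distortion constraint. The redundancy is typically about $\frac12\ln n$ nats per block~\cite{ZYW}, and Fan~\cite{Fan} recently determined its coefficient for variable-length codes at fixed distortion. In the Bernoulli model these results bound the penalty by $O(\ln n)$ nats per block at a fixed rate. They give no lower bound, because dedicated encoders pay redundancy too. We know of no earlier finite-blocklength lower bound on the RDC penalty.

In this paper, we determine how far the universality results of~\cite{Source} can be improved. In the two settings considered there, the exact penalty is zero for every Bernoulli source (Theorem~\ref{thm:zero}). This part is short, and its asymptotic half follows readily from the formula in~\cite{Wang}. Our main result is that the conclusion does not extend to intermediate blocklengths. For the fair source and fixed label noise in $(0,\frac12)$, the penalty grows logarithmically with the total budget and then collapses when the budget is about $n^{1/3}$ nats. We find its maximum up to an additive constant (Theorem~\ref{thm:main}). The key step is a converse for the classification constraint that exploits the binary reconstruction alphabet (Theorem~\ref{thm:class}).

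\section{RDC Tradeoff at Finite Blocklength}

\subsection{Problem Formulation}
Information is measured in nats unless bits are specified. We write $H_b$ for the binary entropy, $u*s=u(1-s)+s(1-u)$, and $[y]_+=\max\{y,0\}$.

The source $X^n$ is i.i.d.\ $\mathrm{Bern}(q)$ with $0<q\le\frac12$. The labels are $S_t=X_t\oplus N_t$, where the $N_t$ are i.i.d.\ $\mathrm{Bern}(s)$, independent of the source and the code, and $0\le s<\frac12$. A seed $U$, independent of $X^n$, is shared by an encoder $p_{Z|X^n,U}$ and a decoder $p_{\hat X^n|Z,U}$ with $\hat X^n\in\{0,1\}^n$. An \emph{objective} is a pair $(D,C)$ with $D\ge0$ and $C\ge H_b(s)$. It imposes two constraints.

\textbf{Distortion constraint.}
\begin{equation}\label{eq:D}
\frac1n\sum_{t=1}^n P(X_t\ne\hat X_t)\le D.
\end{equation}

\textbf{Classification constraint.}
\begin{equation}\label{eq:C}
\frac1n\sum_{t=1}^n H(S_t|\hat X_t)\le C.
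\end{equation}

\textbf{Seed-aware classifier.} The definitions in~\cite{Source} use \eqref{eq:C}, whereas the proof of Theorem~2 there averages the conditional entropy over the seed. We therefore also treat the variant in which \eqref{eq:C} is replaced by
\begin{equation}\label{eq:CU}
\frac1n\sum_{t=1}^n H(S_t|\hat X_t,U)\le C.
\end{equation}

\begin{definition}[\textbf{Blocklength-$n$ RDC Function}]
For a non-empty set $\Theta$ of objectives, $R_n(\Theta)$ is the infimum of $\frac1nH(Z|U)$ over all seeds and encoders such that each objective in $\Theta$ is met by some decoder. For a single objective we write $R_n(D,C)$.
\end{definition}

The one-shot and asymptotic rates of~\cite{Source} are $R_1(\Theta)$ and $R^{(\infty)}(\Theta)=\inf_nR_n(\Theta)$.

\begin{definition}[\textbf{Rate Penalty}]
The rate penalty at blocklength $n$ is
\[
\Delta_n(\Theta)=R_n(\Theta)-\sup_{(D,C)\in\Theta}R_n(D,C)\ \ge 0,
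\]
and $\Delta^{(\infty)}(\Theta)$ is defined in the same way from $R^{(\infty)}$. The family of all objectives within budget $R$ is $\Theta_n(R)=\{(D,C):R_n(D,C)\le R\}$.
\end{definition}

Thus $n\Delta_n$ is the number of extra nats per block, measured against the best dedicated codes of the same length.

\subsection{Redundancy of Dedicated Codes for the Fair Source}
Let $q=\frac12$ and $\rho=1-2s$. For $|a|\le1$, define
\[
\psi(a)=\ln2-H_b\Big(\frac{1-a}2\Big),\qquad v(a)=na^2(1-a^2),\qquad \tau(a)=\tfrac12\ln\big(1+v(a)\big).
\]
For $a\in[0,1]$, consider the objectives
\[
\theta_D(a)=\Big(\frac{1-a}2,\ \ln2\Big),\qquad \theta_C(a)=\big(1,\ \ln2-\psi(\rho a)\big).
\]
The first constrains only distortion and the second only classification. Both have asymptotic rate $\psi(a)$~\cite{Wang}, but their redundancies differ.

\begin{theorem}\label{thm:dist}
Let $q=\frac12$. There is an absolute constant $K$ such that, for all $n\ge1$ and $a\in[0,1]$,
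\[
\big|\,nR_n(\theta_D(a))-n\psi(a)-\tau(a)\,\big|\le K.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dist}.
\end{proof}

For fixed $a\in(0,1)$, the term $\frac12\ln n$ is known; see~\cite{Fan} and the work of Sriramu and Wagner discussed there. We need the uniformity in $a$. The classification objective involves a new scale,
\begin{equation}\label{eq:ell}
\ell_n=\begin{cases}(n/\ln n)^{1/3}&\text{under \eqref{eq:C}},\\ (n/\ln n)^{1/2}&\text{under \eqref{eq:CU}}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:class}
Let $q=\frac12$ and $0<s<\frac12$, and use either \eqref{eq:C} or \eqref{eq:CU}. There are $c,K>0$, depending only on $s$, such that for all $n\ge3$ and $a\in[0,1]$, with $k=n\psi(a)$,
\[
\min\Big\{\tau(a),\frac{ck}{\ell_n}\Big\}-K\ \le\ nR_n(\theta_C(a))-k\ \le\ \min\Big\{\tau(a),\frac{Kk}{\ell_n}\Big\}+K.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:class}.
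\end{proof}

\textbf{Origin of the exponent $\frac13$.} At low rate, label information is almost linear in $k$. An encoder can therefore stay silent with probability $1-\pi$, spend $k/\pi$ nats otherwise, and pay the logarithmic overhead only when it is active. Under \eqref{eq:C}, silence must share an output symbol with one of the two active outputs. If the other symbol has probability $\alpha$ when the encoder is active, this sharing wastes about $k\alpha$ nats, while the skew wastes about $k^2/(\pi\alpha n)$. Balancing both against $\pi\ln n$ gives $k/\ell_n$. The converse shows that no code does better in order.

Switching a code on and off for a whole block is also used in~\cite{Fan}, and strongly skewed test channels are familiar from the low-rate analysis in~\cite{AGKN}.

\section{Universal Encoder Representation}
We begin with the two settings of~\cite{Source}. The following statement replaces the bounds of \cite[Theorem~6]{Source} by an exact value.

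\begin{theorem}\label{thm:zero}
Let $0<q\le\frac12$ and $0\le s<\frac12$, and use \eqref{eq:C}. Then $\Delta_1(\Theta)=\Delta^{(\infty)}(\Theta)=0$ for every $\Theta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:zero}.
\end{proof}

At intermediate blocklengths, a universal encoder must deliver as much label information as the mostly silent code above. It cannot be mostly silent itself, because the reduction in distortion grows only like $\sqrt k$. This gives our main result.

\begin{theorem}\label{thm:main}
Let $q=\frac12$ and $0<s<\frac12$, and use either \eqref{eq:C} or \eqref{eq:CU}. There are $c,K>0$, depending only on $s$, such that for all $n\ge3$ and $0\le R\le\ln2$, with $k=nR$,
\begin{equation}\label{eq:main}
\Big[\tfrac12\ln(1+k)-\frac{Kk}{\ell_n}\Big]_+-K\ \le\ n\Delta_n(\Theta_n(R))\ \le\ \Big[\tfrac12\ln(1+k)-\frac{ck}{\ell_n}\Big]_++K.
\end{equation}
Consequently, with $O(1)$ depending only on $s$,
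\begin{equation}\label{eq:max}
\sup_\Theta\, n\Delta_n(\Theta)=\begin{cases}\frac16\ln(n/\ln n)+O(1)&\text{under \eqref{eq:C}},\\[2pt] \frac14\ln(n/\ln n)+O(1)&\text{under \eqref{eq:CU}}.\end{cases}
\end{equation}
Families of two objectives already attain \eqref{eq:max}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For example, take \eqref{eq:C} and a budget of $k=n^\gamma$ nats. The penalty is $\frac\gamma2\ln n+O(1)$ for $0<\gamma<\frac13$, and it is $O(1)$ for $\frac13<\gamma<1$. It is also $O(1)$ at every fixed rate. That last conclusion needs label noise.

\begin{theorem}\label{thm:noiseless}
Let $q=\frac12$ and $s=0$, and use either \eqref{eq:C} or \eqref{eq:CU}. Then $\sup_\Theta n\Delta_n(\Theta)=\frac12\ln n+O(1)$. Moreover, $n\Delta_n(\Theta_n(R))=\frac12\ln n+O(1)$ for each fixed $R\in(0,\ln2)$, with $O(1)$ depending on $R$.
\end{theorem}
\begin{proof}
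See Appendix~\ref{app:noiseless}.
\end{proof}

Finally, a positive penalty appears at the first blocklength that Theorem~\ref{thm:zero} leaves open.

\begin{theorem}\label{thm:two}
Let $q=\frac12$, $0\le s<\frac12$, and $n=2$, and use either \eqref{eq:C} or \eqref{eq:CU}. Serving all objectives attainable with one bit per block takes more than $1.06$ bits per block.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\section{Conclusion}
In the Bernoulli RDC model, universality is free in the one-shot and asymptotic settings. For the fair source with a fixed noisy label, its worst-case cost at blocklength $n$ is $\frac16\ln(n/\ln n)+O(1)$ nats per block. This cost occurs at vanishing rates, and the cost is bounded at every fixed rate. Our finite-blocklength results do not cover biased sources, and we have not determined the bounded terms. Both questions remain open.

\appendix

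\subsection{Notation and Basic Facts}\label{app:basic}
The positive constants $c$ and $K$ may change from line to line. They are absolute in Appendix~\ref{app:dist} and otherwise depend only on $s$, unless stated.

\textbf{Deterministic encoders.} As in \cite[Theorem~1]{Source}, we may move the encoder's private randomness into the seed. This does not increase $H(Z|U)$, and it preserves every constraint if the decoders ignore the added randomness. In all converses, $Z$ is therefore a function of $(X^n,U)$.

\textbf{Distortion controls classification.} Suppose the average distortion is at most $\delta\le\frac12$. Since $P(S_t\ne\hat X_t)=P(X_t\ne\hat X_t)*s$, Fano's inequality and concavity give
\begin{equation}\label{eq:fano}
\frac1n\sum_tH(S_t|\hat X_t,U)\le\frac1n\sum_tH(S_t|\hat X_t)\le H_b(\delta*s).
\end{equation}
Define
\begin{equation}\label{eq:delta}
\delta(D,C)=\max\{u\in[0,q]:u\le D,\ H_b(u*s)\le C\}.
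\end{equation}
By \eqref{eq:fano}, any code with distortion at most $\delta(D,C)$ meets $(D,C)$.

\textbf{The fair source.} When $q=\frac12$ we relabel the binary alphabets as $\{\pm1\}$. We have $\psi'=\artanh$, $\psi''(y)=1/(1-y^2)$, and $\psi(y)=\sum_{j\ge1}y^{2j}/(2j(2j-1))$. The series gives
\begin{equation}\label{eq:psi}
\frac{y^2}2\le\psi(y)\le\min\Big\{y^2\ln2,\ \frac{y^2}2+y^4\Big\},\qquad
\psi(\rho y)\le\min\{\rho^2\psi(y),\ \psi(\rho)y^2\}.
\end{equation}
For a given encoder, put
\begin{equation}\label{eq:Gamma}
M_t=\E[X_t|Z,U],\qquad \Gamma=H(Z|U)-\sum_t\E\psi(M_t).
\end{equation}
Then $\Gamma=\sum_tH(X_t|Z,U)-H(X^n|Z,U)\ge0$. Neither $M=(M_t)$ nor $\Gamma$ depends on the decoder. Since $H(S_t|Z,U)=\ln2-\E\psi(\rho M_t)$, under either classification constraint,
\begin{align}
\theta_D(a)\text{ is met}&\ \Longrightarrow\ \sum_t\E|M_t|\ge na,\label{eq:metD}\\
\theta_C(a)\text{ is met}&\ \Longrightarrow\ \sum_t\E\psi(\rho M_t)\ge n\psi(\rho a).\label{eq:metC}
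\end{align}
For a given $a$, we write
\begin{equation}\label{eq:r}
r=\sum_t\E\psi(M_t)-n\psi(a),\qquad\text{so that}\qquad H(Z|U)=n\psi(a)+r+\Gamma.
\end{equation}
It suffices to prove the converses for $0<a<1$. The case $a=0$ is trivial, and $a=1$ follows by letting $a\uparrow1$.

\subsection{Proof of Theorem \ref{thm:dist}}\label{app:dist}
\textbf{Achievability.} Suppose first that $d=n(1-a)/2$ is an integer. Let $U$ be an infinite list of independent uniform words. Let $Z$ be the index of the first word within Hamming distance $d$ of $X^n$, and let the decoder output that word. Then $Z$ is geometric with parameter $p=2^{-n}\sum_{i\le d}\binom ni$, so $H(Z|U)\le\ln(1/p)+1$. It remains to show that
\begin{equation}\label{eq:ball}
p\ge c\,e^{-n\psi(a)-\tau(a)}.
\end{equation}
This is clear for $d=0$. For $d\ge1$, \cite[Lemma~17.5.1]{CT} gives
\[
2^{-n}\binom nd\ge \frac{e^{-n\psi(a)}}{\sqrt{2n(1-a^2)}},
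\]
which proves \eqref{eq:ball} when $a\ge\frac12$. For $a<\frac12$, let $L=\lfloor\frac18\min\{1/a,\sqrt n\}\rfloor\le d$. For $0\le i<L$,
\[
\binom n{d-i-1}\Big/\binom n{d-i}=1-\frac{na+2i+1}{n-d+i+1}\ge1-2a-\frac{4L}n.
\]
Since $2La+4L^2/n\le\frac12$, each of the last $L+1$ terms in the sum defining $p$ is at least half of the last one. Hence $p\ge c\,e^{-n\psi(a)}/\max\{1,a\sqrt n\}$, which gives \eqref{eq:ball}.

For non-integer $d$, let the seed choose the radius $\lfloor d\rfloor$ or $\lceil d\rceil$ with mean $d$. Up to an additive constant, $n\psi(1-2d/n)$ equals $d\ln d+(n-d)\ln(n-d)$. Its chord between consecutive integers therefore exceeds it by at most $2/e$. Also, $v$ changes by at most $4$ on such an interval. If $\lceil d\rceil>n/2$, use only the radius $\lfloor d\rfloor=(n-1)/2$, for which $p=\frac12$. This proves the upper bound.

\textbf{Converse.} For $m\in[-1,1]^n$, let $V(m)=\sum_tm_t^2(1-m_t^2)$. The next lemma uses the change-of-measure and anti-concentration argument of Fan \cite[Lemmas~2 and~4]{Fan}. We apply it to the product measure that has the marginals of the cell, which makes the bound independent of any objective.

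\begin{lemma}\label{lem:cell}
If a non-empty set $A\subseteq\{\pm1\}^n$ has centroid $m$, then
\[
\ln\frac{2^n}{|A|}\ge\sum_t\psi(m_t)+\tfrac12\ln\big(1+V(m)\big)-K.
\]
Consequently, every encoder satisfies $\Gamma\ge\frac12\E\ln(1+V(M))-K$.
\end{lemma}
\begin{proof}
Deleting a coordinate with $|m_t|=1$ lowers both sides by $\ln2$, so assume there are none. Let $P$ be the uniform measure and $Q$ the product measure with means $m_t$. Then $Q/P=e^{I+Y}$, where
\[
I=\sum_t\psi(m_t),\qquad Y=\sum_tY_t,\qquad Y_t=(x_t-m_t)\artanh m_t.
\]
Write $\mathcal Q(Y;\lambda)=\sup_yQ(y\le Y\le y+\lambda)$. Since $Y$ has mean zero on $A$,
\[
P(A)=\E_P[\mathbf 1_A(Y+1)]\le e^{-I}\,\E_Q\big[[Y+1]_+e^{-Y}\big]\le e^{-I}\mathcal Q(Y;1)\sum_{j\ge0}(j+1)e^{1-j}.
\]
The Kolmogorov--Rogozin inequality~\cite{Rogozin} states that, for independent summands and $0<\lambda_t\le1$,
\[
\mathcal Q(Y;1)\le K\Big(\sum_t\lambda_t^2\big(1-\mathcal Q(Y_t;\lambda_t)\big)\Big)^{-1/2}.
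\]
Omit the coordinates with $m_t=0$ and take $\lambda_t=|m_t|$. The two values of $Y_t$ are more than $|m_t|$ apart, so $1-\mathcal Q(Y_t;\lambda_t)=(1-|m_t|)/2\ge(1-m_t^2)/4$. Together with $\mathcal Q\le1$, this gives $\mathcal Q(Y;1)\le K/\sqrt{1+V(m)}$ and proves the first claim.

Given $(Z,U)$, the source is uniform on a cell $A$ with centroid $M$, and $H(Z|U)=\E\ln(2^n/|A|)$. Averaging proves the second claim.
\end{proof}

\begin{lemma}\label{lem:bulk}
Let $0<a<1$ and $c_0>0$. Suppose that $\phi\ge0$ on $[0,1]$, that $\phi\ge c_0a^2(1-a^2)$ outside $[\frac a2,\frac{1+a}2]$, and that $\sum_t\E\phi(|M_t|)\le r$. Then, with $K$ depending only on $c_0$,
\begin{equation}\label{eq:bulk}
\Gamma\ge\tau(a)-K-Kr\,\frac{\tau(a)}{v(a)}\qquad\text{and}\qquad r+\Gamma\ge\tau(a)-K.
\end{equation}
\end{lemma}
\begin{proof}
By Markov's inequality, the probability that more than half of the $|M_t|$ lie outside the interval is at most $2r/(c_0v(a))$. Each coordinate inside contributes at least $a^2(1-a^2)/16$ to $V(M)$. Hence $V(M)\ge v(a)/32$ outside that event, and Lemma~\ref{lem:cell} gives the first bound.

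If $K\tau(a)/v(a)\le1$, the second bound follows from the first. Otherwise $v(a)$ is bounded, hence so is $\tau(a)$, and $r+\Gamma\ge0$ suffices.
\end{proof}

Now suppose that $\theta_D(a)$ is met, and take $\phi(y)=\psi(y)-\psi(a)-\psi'(a)(y-a)$. By \eqref{eq:metD}, $\sum_t\E\phi(|M_t|)\le r$. From $\psi''(y)=1/(1-y^2)$ we get $\phi(y)\ge a^2/8$ for $y<a/2$, and
\[
\phi(y)\ge\frac{(1-a)^2}{8(1-a^2)}\ge\frac{1-a^2}{32}\qquad\text{for }y>\frac{1+a}2.
\]
Thus \eqref{eq:bulk} holds with an absolute constant for every encoder that meets $\theta_D(a)$. With \eqref{eq:r}, this proves the lower bound.

\subsection{Proof of Theorem \ref{thm:class}}\label{app:class}
Put $\xi=k/\ell_n$, and abbreviate $\tau=\tau(a)\le\ln n$. We may assume that $k>0$ and that $n$ is large, since otherwise $\tau$ is bounded and the claims follow from Theorem~\ref{thm:dist}, \eqref{eq:fano}, and the inequality $r\ge0$ proved below.

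\textbf{Achievability.} By \eqref{eq:fano}, the code of Theorem~\ref{thm:dist} meets $\theta_C(a)$ with redundancy at most $\tau+K$. It remains to achieve redundancy $K(1+\xi)$ when $1+\xi\le\ln n$. Set
\[
\pi=\frac{1+\xi}{\ln n},\qquad \alpha=\sqrt{\frac{2k}{\pi n}}.
\]
Then $\alpha^2\le2\ell_n\ln n/n$, so $\alpha\le\frac12$ for large $n$.

With probability $1-\pi$, as decided by the seed, the encoder sends nothing and the decoder outputs $(-1,\dots,-1)$. Otherwise they simulate $n$ independent uses of a binary channel $p_{Y|X}$, and the decoder outputs $Y^n$. The strong functional representation lemma~\cite{LE} provides a seed $U'$, independent of $X^n$, such that $Y^n$ is a function of $(X^n,U')$ and $H(Y^n|U')\le I+\log_2(I+1)+4$ in bits, where $I=I(X^n;Y^n)$. In nats, our code therefore satisfies
\begin{equation}\label{eq:onoff}
H(Z|U)\le\pi nI(X;Y)+\pi\big(\ln(n+1)+3\big)\le\pi nI(X;Y)+K(1+\xi).
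\end{equation}

\emph{Under \eqref{eq:C}}, choose
\[
P(Y=1)=\alpha,\qquad \E[X|Y=1]=\sqrt\alpha,\qquad \E[X|Y=-1]=-\frac{\alpha^{3/2}}{1-\alpha}.
\]
By \eqref{eq:psi}, $I(X;Y)\le\frac12\alpha^2(1+6\alpha)$. Thus $\pi nI(X;Y)\le k+6k\alpha$, where $k\alpha=\sqrt{2\xi^3/(1+\xi)}\le2\xi$. The output $\hat X_t=1$ has probability $\pi\alpha$ and gives $X_t$ conditional mean $\sqrt\alpha$. Hence
\[
\sum_tI(S_t;\hat X_t)\ge n\pi\alpha\,\psi(\rho\sqrt\alpha)\ge\rho^2k\ge n\psi(\rho a).
\]

\emph{Under \eqref{eq:CU}}, choose $Y$ uniform with $\E[X|Y]=\alpha Y$. Then $\pi nI(X;Y)\le k+2k\alpha^2\le k+4\xi$. The classifier knows whether the encoder is active, so $\sum_tI(S_t;\hat X_t,U)\ge\pi n\psi(\rho\alpha)\ge\rho^2k\ge n\psi(\rho a)$.

In both cases $\theta_C(a)$ is met, and \eqref{eq:onoff} gives the upper bound.

\textbf{Auxiliary fact used in the converse.} We need a quantitative form of the convexity in Mrs.\ Gerber's Lemma~\cite{WZ}.

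\begin{lemma}\label{lem:mgl}
For $0<a<1$ there is $\kappa_a>0$ such that, for all $|m|\le1$,
\[
g(m):=\psi(m)-\psi(a)-\kappa_a\big[\psi(\rho m)-\psi(\rho a)\big]\ge c\,\frac{(m^2-a^2)^2}{1-\min\{m^2,a^2\}},
\]
where $c>0$ depends only on $\rho\in(0,1)$.
\end{lemma}
\begin{proof}
Let
\[
F(y)=\frac{\artanh\sqrt y}{\sqrt y}=\sum_{j\ge0}\frac{y^j}{2j+1},\qquad \kappa(y)=\frac{F(y)}{\rho^2F(\rho^2y)},\qquad\kappa_a=\kappa(a^2).
\]
Then
\begin{equation}\label{eq:gprime}
\frac d{dy}\,g(\sqrt y)=\tfrac12\rho^2F(\rho^2y)\big[\kappa(y)-\kappa(a^2)\big].
\end{equation}
The function $\omega(y)=yF'(y)/F(y)$ is the mean of the distribution on $j$ with weights $y^j/(2j+1)$, so it is strictly increasing. Hence $y\kappa'(y)/\kappa(y)=\omega(y)-\omega(\rho^2y)>0$ on $(0,1)$. At the endpoints,
\[
\kappa'(0)=\frac{1-\rho^2}{3\rho^2}>0,\qquad \lim_{y\to1}(1-y)\kappa'(y)=\frac1{2\rho^2F(\rho^2)}>0.
\]
By continuity, $\kappa'(y)\ge c/(1-y)$ on $[0,1)$. Since $F\ge1$, integrating \eqref{eq:gprime} from $a^2$ to $m^2$ proves the claim.
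\end{proof}

\textbf{Converse.} Suppose that $\theta_C(a)$ is met. By \eqref{eq:metC} and Lemma~\ref{lem:mgl},
\begin{equation}\label{eq:gM}
r\ge\sum_t\E g(M_t)\ge c\sum_t\E(M_t^2-a^2)^2\ge0.
\end{equation}
We must show that $r+\Gamma\ge\min\{\tau,c\xi\}-K$.

\textbf{Case 1: $a\ge\frac12$.} Lemma~\ref{lem:mgl} gives $g(y)\ge c$ for $0\le y<a/2$. For $y>(1+a)/2$ we have $y^2-a^2\ge(1-a^2)/4$, so $g(y)\ge c(1-a^2)$. Lemma~\ref{lem:bulk} with $\phi=g$ yields $r+\Gamma\ge\tau-K$.

\textbf{Case 2: $a<\frac12$.} We may assume that
\begin{equation}\label{eq:assume}
\xi\ge1\qquad\text{and}\qquad r<\min\{\tau,\xi\},
\end{equation}
since otherwise $r\ge0$ and $\Gamma\ge0$ already give the claim. By \eqref{eq:psi}, $\frac34k\le v(a)\le2k$. As $k\ge\ell_n$, it follows that $\tau\ge c\ln n$.

The plan is to show that the energy of the posterior mean cannot be concentrated on rare cells. We construct a random variable $W\ge0$ such that
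\begin{equation}\label{eq:W}
\E W\ge\frac k2,\qquad \eta:=\frac{4\Var W}{(\E W)^2}\le\frac{K_1r\tau}{\xi^2},\qquad \E\big[W/2-\|M\|^2\big]_+\le2r,
\end{equation}
where $K_1$ depends only on $s$ and $\|\cdot\|$ is the Euclidean norm.

\emph{Construction under \eqref{eq:C}.} Let $B_t=\E[X_t|\hat X_t]=\E[M_t|\hat X_t]$. The constraint reads $\sum_t\E\psi(\rho B_t)\ge n\psi(\rho a)$. Since $\psi''\ge1$, we have $\E\psi(M_t)-\E\psi(B_t)\ge\frac12\E(M_t-B_t)^2$. Lemma~\ref{lem:mgl} then gives
\begin{equation}\label{eq:gB}
r\ge\tfrac12\E\|M-B\|^2+c\sum_t\E(B_t^2-a^2)^2.
\end{equation}
Put $\nu_t=\E B_t^2$. By \eqref{eq:psi} and the constraint,
\begin{equation}\label{eq:energy}
\sum_t\nu_t\ge\frac{n\psi(\rho a)}{\rho^2\ln2}\ge\frac{na^2}{2\ln2}\ge\frac k{2(\ln2)^2}\ge k.
\end{equation}

We now use the binary reconstruction alphabet. The variable $B_t$ has mean zero and takes at most two values. If $\beta_t$ is the sum of these values, then
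\begin{equation}\label{eq:quad}
B_t^2=\nu_t+\beta_tB_t.
\end{equation}
Thus $\Var(B_t^2)=\beta_t^2\nu_t$, and \eqref{eq:gB} gives $\sum_t\beta_t^2\nu_t\le Kr$.

Let $T=\{t:\nu_t\ge k/(2n)\}$ and $W=\sum_{t\in T}B_t^2$. Then $\E W\ge k/2$ by \eqref{eq:energy}. Let $\beta$ be the vector with entries $\beta_t$ on $T$ and zero elsewhere, so that $\|\beta\|^2\le Knr/k$. By \eqref{eq:quad}, the fluctuation of $W$ is linear in $B$:
\[
W-\E W=\langle\beta,M\rangle+\langle\beta,B-M\rangle.
\]
Jensen's inequality and the independence of the source symbols give $\E\langle\beta,M\rangle^2\le\E\langle\beta,X^n\rangle^2=\|\beta\|^2$. Cauchy--Schwarz and \eqref{eq:gB} give $\E\langle\beta,B-M\rangle^2\le2r\|\beta\|^2$. Therefore
\[
\eta\le K\,\frac{nr(1+r)}{k^3}=K\,\frac{r(1+r)\ln n}{\xi^3}\le\frac{K_1r\tau}{\xi^2},
\]
where we used $1+r\le2\xi$ from \eqref{eq:assume}. Finally, $W/2-\|M\|^2\le\|M-B\|^2$, which completes \eqref{eq:W}.

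\emph{Construction under \eqref{eq:CU}.} Take $W=\|M\|^2$. By \eqref{eq:metC}, the calculation \eqref{eq:energy} applies to $M$ and gives $\E W\ge k$. By Cauchy--Schwarz and \eqref{eq:gM}, $\Var W\le\E(W-na^2)^2\le Knr$. Hence $\eta\le Knr/k^2=Kr\ln n/\xi^2$, and \eqref{eq:W} holds again.

\emph{From \eqref{eq:W} to the bound.} For $a\le\frac12$ and $|m|\le1$,
\[
m^2(1-m^2)\ge\frac{m^2}4-(m^2-a^2)^2,
\]
as one sees by treating $m^2\le\frac34$ and $m^2>\frac34$ separately. With \eqref{eq:gM} and \eqref{eq:W}, this gives $V(M)\ge W/8-\Xi$ for a random variable $\Xi\ge0$ with $\E\Xi\le Kr$.

Cantelli's inequality gives $P(W>\frac12\E W)\ge1/(1+\eta)$, and Markov's inequality gives $P(\Xi>k/64)\le Kr/k$. Hence
\[
P\Big(V(M)\ge\frac k{64}\Big)\ge\frac1{1+\eta}-\frac{Kr}k.
\]
We have $\frac12\ln(1+k/64)\ge\tau-K$ and $\tau r/k\le(\ln n)^2/\ell_n\le K$. Lemma~\ref{lem:cell} therefore yields
\[
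r+\Gamma\ge r+\frac\tau{1+\eta}-K.
\]
If $\xi^2\ge K_1\tau^2$, then $\eta\tau\le r$ by \eqref{eq:W}, so $r+\tau/(1+\eta)\ge r+\tau-\eta\tau\ge\tau$. If $\xi^2<K_1\tau^2$, then $r<\xi$ gives $\eta\le K_1\tau/\xi$, so
\[
\frac\tau{1+\eta}\ge\frac\xi{\xi/\tau+K_1}\ge\frac\xi{\sqrt{K_1}+K_1}.
\]
In both cases $r+\Gamma\ge\min\{\tau,c\xi\}-K$, as required.

\subsection{Proof of Theorem \ref{thm:zero}}\label{app:zero}
\textbf{One-shot penalty.} For each value of the seed, an encoder is either injective or constant on $\{0,1\}$. If it is injective with probability $p$, then $H(Z|U)=pH_b(q)$. Any decoder then produces a channel $p_{\hat X|X}$ that mixes some channel, with weight $p$, and an output independent of $X$, with weight $1-p$.

Consider the encoder that reveals $X$ with probability $p^*\ge p$, as decided by the seed, and is silent otherwise. Its decoder can reproduce every such mixture, and its rate is $p^*H_b(q)$. Taking $p^*H_b(q)=\min\{H_b(q),\ \sup_\Theta R_1(D,C)+\epsilon\}$ and letting $\epsilon\to0$ gives $\Delta_1(\Theta)=0$.

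\textbf{Asymptotic penalty.} Let $\delta^*=\inf_\Theta\delta(D,C)$, with $\delta$ as in \eqref{eq:delta}. A code with distortion at most $\delta^*$ meets every objective in $\Theta$. The rate-distortion theorem thus gives $R^{(\infty)}(\Theta)\le H_b(q)-H_b(\delta^*)$.

Conversely, given a code that meets $(D,C)$, define $u\in[0,q]$ by $H_b(u)=\frac1n\sum_tH(X_t|\hat X_t)$. Fano's inequality gives $u\le D$. Mrs.\ Gerber's Lemma~\cite{WZ} states that $y\mapsto H_b(H_b^{-1}(y)*s)$ is convex, so $H_b(u*s)\le C$. Hence $u\le\delta(D,C)$ and
\[
\tfrac1nH(Z|U)\ge\tfrac1nI(X^n;\hat X^n)\ge H_b(q)-H_b(\delta(D,C)).
\]
Taking the supremum over $\Theta$ gives $\Delta^{(\infty)}(\Theta)=0$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
By time sharing through the seed, $a\mapsto R_n(\theta_D(a))$ is convex and lies between $\psi(a)$ and $a\ln2$. It is therefore continuous on $[0,1]$ and takes every value in $[0,\ln2]$. It follows that
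\begin{equation}\label{eq:pen}
n\Delta_n(\Theta_n(R))=nR_n(\Theta_n(R))-k\ge0.
\end{equation}

\textbf{Upper bound.} For an objective $(D,C)$, let $a=1-2\delta(D,C)$. If $a>0$, one of the two constraints in \eqref{eq:delta} is tight. Every code that meets $(D,C)$ then meets $\theta_D(a)$ or $\theta_C(a)$. Theorems~\ref{thm:dist} and~\ref{thm:class} give
\[
nR_n(D,C)\ge n\psi(a)+\min\{\tau(a),\,c\,n\psi(a)/\ell_n\}-K,
\]
which also holds for $a=0$. Let $a^*$ be the supremum of these $a$ over $\Theta_n(R)$, and let $k^*=n\psi(a^*)$. By continuity,
\begin{equation}\label{eq:up1}
k\ge k^*+\min\{\tau(a^*),\,ck^*/\ell_n\}-K.
\end{equation}
The code of Theorem~\ref{thm:dist} for $\theta_D(a^*)$ meets every objective in $\Theta_n(R)$, by \eqref{eq:fano}. Hence
\begin{equation}\label{eq:up2}
k\le nR_n(\Theta_n(R))\le k^*+\tau(a^*)+K.
\end{equation}
Subtracting \eqref{eq:up1} from \eqref{eq:up2} bounds the penalty by $[\tau(a^*)-ck^*/\ell_n]_++K$. By \eqref{eq:up1}, $\tau(a^*)\le\frac12\ln(1+2k^*)\le\frac12\ln(1+k)+K$. By \eqref{eq:up2}, $(k-k^*)/\ell_n\le K(\ln n)/\ell_n\le K$. This proves the upper bound in \eqref{eq:main}.

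\textbf{Lower bound.} Put $\xi=k/\ell_n$. By \eqref{eq:pen}, we may assume that $n$ and $k$ are large and that $\xi\le\ln n$. Let $K_2$ be at least the constants of Theorems~\ref{thm:dist} and~\ref{thm:class}, and define $a_1,a_2\in(0,1)$ by
\[
n\psi(a_1)=k-\tfrac12\ln(1+2k)-K_2,\qquad n\psi(a_2)=k-K_2(1+\xi).
\]
By those theorems, $\theta_D(a_1)$ and $\theta_C(a_2)$ belong to $\Theta_n(R)$. Since $k=o(n)$, we have $a_1\le\frac12$ and $k/2\le v(a_1)\le2k$.

Take any encoder that serves both objectives. We may assume that $H(Z|U)\le k+\frac12\ln(1+k)$, since otherwise it already satisfies the claimed bound. The quantity $r$ in \eqref{eq:r} for $a=a_1$ is then at most $K\ln k$. Because $\theta_D(a_1)$ is met, the first inequality in \eqref{eq:bulk} gives
\[
\Gamma\ge\tau(a_1)-K-K\,\frac{(\ln k)^2}k\ge\tfrac12\ln(1+k)-K.
\]
Because $\theta_C(a_2)$ is met, \eqref{eq:gM} for $a=a_2$ gives $\sum_t\E\psi(M_t)\ge n\psi(a_2)$. Adding the two bounds and using \eqref{eq:Gamma},
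\[
H(Z|U)\ge k+\tfrac12\ln(1+k)-K(1+\xi).
\]
This proves the lower bound in \eqref{eq:main}, and it does so for the two-element family $\{\theta_D(a_1),\theta_C(a_2)\}$.

\textbf{Worst case.} Any $\Theta$ is contained in $\Theta_n(R)$ for $R=\sup_\Theta R_n(D,C)\le\ln2$, so $\Delta_n(\Theta)\le\Delta_n(\Theta_n(R))$. For every $\xi\ge0$,
\[
\tfrac12\ln(1+\xi\ell_n)-c\xi\le\tfrac12\ln\ell_n+\tfrac12\ln(1+\xi)-c\xi\le\tfrac12\ln\ell_n+K.
\]
The lower bound at $k=\ell_n$ is $\frac12\ln\ell_n-K$. Substituting \eqref{eq:ell} gives \eqref{eq:max}.

\subsection{Proof of Theorem \ref{thm:noiseless}}\label{app:noiseless}
Now $\rho=1$. By \eqref{eq:metD} and Jensen's inequality, or by \eqref{eq:metC}, meeting $\theta_D(a)$ or $\theta_C(a)$ forces $\sum_t\E\psi(M_t)\ge n\psi(a)$. Thus $k\ge k^*$ in the notation of Appendix~\ref{app:main}. Then \eqref{eq:up2} bounds every penalty by $\frac12\ln n+K$.

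For the lower bound, fix $R\in(0,\ln2)$ and let the constants depend on $R$. Sending $\lfloor k/\ln2\rfloor$ source bits uncoded meets $\theta_C(a_2)$ with $n\psi(a_2)=k-\ln2$. Take $a_1$ as in Appendix~\ref{app:main}; now $v(a_1)\ge cn$. If an encoder serves both objectives with $H(Z|U)\le k+\ln n$, then \eqref{eq:bulk} gives $\Gamma\ge\frac12\ln n-K$. Hence $H(Z|U)\ge n\psi(a_2)+\Gamma\ge k+\frac12\ln n-K$.

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}
We work in bits. Sending $X_1$ costs one bit and meets the objective $(1,\ \ln2-\frac12\psi(\rho))$. By \eqref{eq:psi}, any encoder that serves this objective has $\E\|M\|^2\ge1$.

A second code reports, with probability $0.85$, whether $X^2=(1,1)$, and the decoder outputs $(1,1)$ or $(-1,-1)$ accordingly. With probability $0.15$ it sends both bits. The cost is less than $0.85\cdot0.812+0.3<1$ bit, and $\sum_t\E[X_t\hat X_t]=0.85+0.3=1.15$. Any encoder that matches this distortion has $\E\|M\|_1\ge1.15$.

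A cell $A\subseteq\{\pm1\}^2$ is a point, an edge, a diagonal, a triple, or the whole square. The corresponding values of $\big(\log_2(4/|A|),\ \|m\|_1,\ \|m\|^2\big)$ are
\[
(2,2,2),\quad(1,1,1),\quad(1,0,0),\quad\big(\log_2\tfrac43,\tfrac23,\tfrac29\big),\quad(0,0,0).
\]
In each case $\log_2(4/|A|)\ge0.43\|m\|_1+0.57\|m\|^2$; for the triple this reads $0.415\ldots\ge0.413\ldots$. Averaging over cells, an encoder that serves both objectives needs at least $0.43\cdot1.15+0.57=1.0645$ bits.

\end{document}
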